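# BAYESIAN ESTIMATION FROM INDEPENDENT INCREMENTS: ATOMS OF THE LIMIT POSTERIOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a denumerable parameter set and locally equivalent observation laws, the Bayesian estimator is consistent exactly when the laws are pairwise singular (Yashin 1983). We ask whether the denumerable set may be supplied by the data. We show that it may, provided the observations have independent increments and satisfy a pairwise uniform integrability condition. This condition always holds for deterministic signals in Gaussian white noise. Under these assumptions, for any prior, the limit posterior charges at most one class of equivalent laws. For pairwise singular laws this gives a zero-one law for exact estimation and a zero-infinity law for conditional entropy. The integrability condition cannot be omitted. The method also shows that Gaussian multiplicative chaos in Shamov's sense, over an atomless measure, has no atoms even when it is not subcritical.

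## 1. INTRODUCTION

An infinitely long experiment need not remove all uncertainty about a parameter, and one may ask what forms the remaining uncertainty can take. The simplest would be a permanent hesitation between a few values, or between denumerably many. This paper examines whether that can happen when any two values, named in advance, can be told apart without error.

Yashin (1983, Theorem 4) treated a denumerable parameter set, with observation laws that are equivalent on finite time intervals. He showed that strong consistency of the Bayesian estimator is equivalent to pairwise singularity of the laws, and he connected it with an entropy identity. For a parameter in an interval he assumed much more, namely singularity of the mixtures over any two disjoint sets. Pairwise singularity is indeed insufficient in the uncountable case, even for signals in white noise (Arias-Castro et al. 2008; Lev et al. 2015). The general theory of such orthogonality properties is developed in Mauldin et al. (1983).

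Our question lies between Yashin's two cases. *Does his criterion need a denumerable prior, or only a denumerable posterior?* Suppose that the data reduce an uncountable parameter set to a denumerable list containing the true value. Pairwise tests cannot simply be applied to the list, since its members were selected with the same data.

We prove that a denumerable posterior is enough when the observations have independent increments and satisfy condition (U) of Section 2, a uniform version of local equivalence. Like Yashin's conditions, (U) is checked for one pair of parameter values at a time. Nothing is assumed about the prior or the size of the model. Examples show that the conclusion can fail without (U), and also for diffusion-type observations with feedback.

The closest earlier result that we know is due to Shamov (2016, Section 6.8). Suppose the law of a random signal in Gaussian noise is absolutely continuous with respect to pure noise. The unnormalized posterior is then a subcritical Gaussian multiplicative chaos, and Shamov proved that it has no atoms if the prior has none. There one hypothesis is fixed in advance and dominates the experiment. In our problem both competing values are random, and no such domination is assumed. Shamov left open whether a chaos that is not subcritical can have atoms. Special critical cases were known to have none (Duplantier et al. 2014). Section 7 settles the general case.

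In coding theory, list decoding and large minimum distance are known to give unique decoding at any *smaller* noise level (Tillich and Zémor 2000; Pernice et al. 2024; Kougang-Yombi and Hązła 2026). Our results concern infinite records and leave the noise unchanged, so they also apply at a critical noise level. Finite blocks obey no such zero-one law. In standard Gaussian noise, the code $\{0,r\}^N$ with $N\to\infty$ and $N\Phi(-r/2)\to1$ has diverging minimum distance, but its optimal success probability tends to $1/e$.

The proof borrows three ideas. We approximate an event by one depending on finite time and then alter the configuration far away, as in Lyons and Schramm (1999). We exchange the true parameter with a posterior sample (see Nishimori 2001). Finally, we bound from below the probability of misleading evidence in the sense of Royall (2000).

## 2. PRELIMINARIES

Let $(\Omega,\mathcal H)$ be the Skorokhod space of paths $\xi:[0,\infty)\to\mathbb R^m$ with $\xi_0=0$. Discrete-time observations are represented by their partial sums. Let $\mathcal H_{s,t}$ be generated by the increments of $\xi$ on $(s,t]$, where $t\le\infty$, and put
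$$\mathcal H_t=\mathcal H_{0,t},\qquad \mathcal G_{s,t}=\mathcal H_s\vee\mathcal H_{t,\infty}.$$
Thus $\mathcal G_{s,t}$ describes the record with the interval $(s,t]$ erased. It decreases as $t$ increases.

The parameter set $\Theta$ is a Borel subset of a Polish space, and $(P^x)_{x\in\Theta}$ is a probability kernel to $\Omega$. For a prior $\lambda$ put
$$P(dx,d\omega)=\lambda(dx)P^x(d\omega),\qquad \beta(x,\omega)=x,$$
and let $\bar P$ be the marginal law of $\xi$. Denote by $\pi$ and $\pi_{s,t}$ regular conditional laws of $\beta$ given $\mathcal H$ and $\mathcal G_{s,t}$, respectively. We call $\pi$ the *limit posterior*. A *statistic* is a Borel map $\Omega\to\Theta$.

Write $P^x_{s,t}$ for the restriction of $P^x$ to $\mathcal H_{s,t}$. The first two assumptions are:

**(I)** Under every $P^x$ the process $\xi$ has independent increments.

**(C)** $P^x_{0,t}\sim P^y_{0,t}$ for all $x,y\in\Theta$ and $t<\infty$.

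Let $Q$ be one of the laws $P^x$. The σ-algebras above are countably generated. For $s<t<\infty$ we may therefore choose densities $L^x_{s,t}=dP^x_{s,t}/dQ_{s,t}$ that are jointly measurable in $(x,\omega)$ and take values in $(0,\infty)$. Put
$$Z^{yx}_{s,t}=\frac{L^y_{s,t}}{L^x_{s,t}},\qquad h^{xy}_{s,t}=-\ln E^x\sqrt{Z^{yx}_{s,t}},\qquad h^{xy}_{s,t-}=\sup_{s\le u<t}h^{xy}_{s,u}.$$
The function $h$ is symmetric in $x,y$ and additive over adjacent intervals. By Kakutani (1948), $P^x\sim P^y$ if $\lim_t h^{xy}_{0,t}<\infty$, and $P^x\perp P^y$ otherwise. In the first case we write $x\sim y$. The equivalence class of $x$ is denoted by $[x]$.

The third assumption makes (C) uniform over intervals that carry a bounded amount of information.

**(U)** For every pair with $P^x\perp P^y$ and every $r<\infty$, the family
$$\{Z^{yx}_{s,t}:\ s<t<\infty,\ h^{xy}_{s,t-}\le r\}$$
is uniformly integrable under $P^x$.

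No uniformity in $x$ and $y$ is required.

We shall also use the total variation distance
$$d_s(x,y)=\|P^x_{s,\infty}-P^y_{s,\infty}\|\in[0,2],$$
which is Borel in $(x,y)$. By the usual comparison with the Hellinger distance, $d_s(x,y)\downarrow0$ as $s\to\infty$ if $x\sim y$. Otherwise $d_s(x,y)=2$ for all $s$. In particular, the relation $\sim$ is Borel.

## 3. THE CONSISTENCY PROPERTY WHEN THE DENUMERABLE SET DEPENDS ON THE DATA

**Theorem 1.** *Let* (I), (C) *and* (U) *hold, and let $\lambda$ be any prior. Then, almost surely, at most one class $[x]$ has positive $\pi$-measure. In particular, if the laws are pairwise singular, $\pi$ has at most one atom.*

The class may depend on the data, and its mass may be less than one. Nevertheless, the following zero-one law holds.

**Theorem 2.** *Under the same assumptions there are a Borel set $\Theta_1$ and a statistic $T^*$ such that:*

(a) *$P^x(T^*\sim x)=1$ for $\lambda$-almost all $x\in\Theta_1$;*

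(b) *for every statistic $T$, $P^x(T\sim x)=0$ for $\lambda$-almost all $x\notin\Theta_1$.*

Now let $\Theta\subset\mathbb R$ and $E|\beta|<\infty$. The Bayesian estimator $\bar\beta_t$ is the right-continuous version of $E(\beta\mid\mathcal H_{t+})$. Fix a refining sequence of finite Borel partitions that separates the points of $\Theta$. Let $\Delta_n(x)$ be the cell of the $n$-th partition containing $x$, and put
$$J_n=-E\ln\lambda(\Delta_n(\beta)),\qquad \Lambda_n=\frac{\pi(\Delta_n(\beta))}{\lambda(\Delta_n(\beta))}.$$
Yashin's entropy identity for the discretized parameter is $J_n=E\ln\Lambda_n$. The difference of its two sides is the conditional entropy of the cell given the observations. Consider the conditions:

**(A)** $\bar\beta_t\to\beta$ $P$-a.s.

**(D)** $P^x\perp P^y$ for all distinct $x,y$ in some Borel set of full $\lambda$-measure.

**(L)** There are statistics $T_1,T_2,\dots$ such that $\beta\in\{T_1,T_2,\dots\}$ $P$-a.s.

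**(G)** There is a statistic $T$ such that $P^x(T=x)>0$ for $\lambda$-almost all $x$.

**(E)** $\sup_n\,(J_n-E\ln\Lambda_n)<\infty$.

**Theorem 3.** *Let* (I), (C) *and* (U) *hold, and let $\beta$ be real and integrable. Then*
$$\mathrm{(A)}\iff \mathrm{(D)}\text{ and }\mathrm{(L)}\iff \mathrm{(D)}\text{ and }\mathrm{(G)}\iff \mathrm{(D)}\text{ and }\mathrm{(E)}.$$
*Under* (D), *the differences $J_n-E\ln\Lambda_n$ either all vanish or tend to infinity.*

For a denumerable parameter set, (L) holds with constant statistics, and the first equivalence becomes Yashin's criterion. The proofs need three lemmas.

## 4. SOME PROPERTIES OF THE POSTERIOR WITH AN ERASED INTERVAL

Conditions (I), (C) and (U) are assumed throughout this section.

**Lemma 1.** *Fix $s<t<\infty$. Given $\beta=x$ and $\mathcal G_{s,t}$, the increments on $(s,t]$ have law $P^x_{s,t}$. Moreover, almost surely,*
$$\pi(dx)=\frac{L^x_{s,t}\,\pi_{s,t}(dx)}{\int L^z_{s,t}\,\pi_{s,t}(dz)}.\tag{1}$$
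*In particular, $\pi$ and $\pi_{s,t}$ are almost surely equivalent.*

*Proof.* Split a path into its increments $\omega'$ inside the interval and $\omega''$ outside it. By (I), the joint law of $(\omega'',\beta,\omega')$ is
$$\bar P(d\omega'')\,\pi_{s,t}(\omega'',dx)\,L^x_{s,t}(\omega')\,Q(d\omega').$$
Both assertions follow by disintegration. The denominator in (1) is positive. It is almost surely finite because its $Q(d\omega')$-integral is one. ∎

**Lemma 2.** *Let $P^x\perp P^y$ and $a>1$. There is $K<\infty$ such that for every $s\ge0$ some rational $t>s$ satisfies*
$$P^y\big(a<Z^{yx}_{s,t}<K\big)>\tfrac12,\qquad P^x\big(a<Z^{xy}_{s,t}<K\big)>\tfrac12.\tag{2}$$

*Proof.* We first check right continuity. Let $u_n$ decrease strictly to $t$. Since paths are right-continuous, $\bigcap_n\mathcal H_{t,u_n}$ is the tail σ-algebra of the independent σ-algebras $\mathcal H_{u_{n+1},u_n}$. It is therefore $P^x$-trivial, and the backward martingale $Z^{yx}_{t,u_n}$ tends to $1$ in $L^1(P^x)$. Hence $t\mapsto h^{xy}_{s,t}$ is right-continuous. Also $t\mapsto Z^{yx}_{s,t}$ is right-continuous in probability under $P^x$ and, by (C), under $P^y$.

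Choose $r$ with $\sqrt a\,e^{-r}<1/4$. Apply (U) to the pair in both orders to obtain $K$ such that
$$P^y(Z^{yx}_{s,t}\ge K)<\tfrac14,\qquad P^x(Z^{xy}_{s,t}\ge K)<\tfrac14\qquad\text{whenever }h^{xy}_{s,t-}\le r.$$
Given $s$, let $t=\inf\{u>s:h^{xy}_{s,u}\ge r\}$. By singularity and right continuity, $s<t<\infty$ and $h^{xy}_{s,t-}\le r\le h^{xy}_{s,t}$. Then
$$P^y(Z^{yx}_{s,t}\le a)=E^x\big[Z^{yx}_{s,t};\,Z^{yx}_{s,t}\le a\big]\le\sqrt a\,E^x\sqrt{Z^{yx}_{s,t}}<\tfrac14,$$
and the same holds with $x$ and $y$ exchanged. This proves (2) at $t$. The interval $(a,K)$ is open and the inequalities are strict, so (2) persists at slightly larger rational times. ∎

The interval in Lemma 2 depends on the pair, and our pair will depend on the data. The next lemma handles this by selecting the longest suitable interval.

**Lemma 3.** *Let $\mathcal A_t$ be σ-algebras, indexed by rationals, that decrease as $t$ increases. Let $F_t\in\mathcal A_t$, and suppose that an event $B$ satisfies $P(B\mid\mathcal A_t)\ge c$ on $F_t$ for every $t$. Then*
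$$P(B)\ge c\,P\Big(\bigcup_tF_t\Big).$$

*Proof.* For $t_1>\dots>t_k$, the sets $F_{t_j}\setminus\bigcup_{i<j}F_{t_i}$ are disjoint, and the $j$-th belongs to $\mathcal A_{t_j}$. Integrate the hypothesis over each set and add. Then let the finite set of indices increase to the whole index set. ∎

**Proof of Theorem 1.** Put $W(x,\omega)=\pi(\omega,[x])$ and
$$R(dx,dy,d\omega)=\bar P(d\omega)\,\pi(\omega,dx)\,\pi(\omega,dy).$$
This measure is symmetric in $x$ and $y$, and its $(x,\omega)$-marginal is $P$.

*Step 1: the constants and an event of small probability.* Suppose the theorem fails. Then for some $\delta\in(0,1)$ the set $G=\{W>\delta\}$ satisfies
$$R\{x\not\sim y,\ (x,\omega)\in G,\ (y,\omega)\in G\}>0.$$
Put $a=4/\delta$. Let $D^K_{s,t}$ be the symmetric Borel set of pairs satisfying (2), and let
$$D^K=\bigcap_{s\in\mathbb N}\ \bigcup_{t\in\mathbb Q,\ t>s}D^K_{s,t}.$$
These sets increase with $K$, and by Lemma 2 they cover all singular pairs. Fix an integer $K$ for which
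$$p:=R\{(x,y)\in D^K,\ (x,\omega)\in G,\ (y,\omega)\in G\}>0.$$

Put $\eta=1/(8K)$ and $C_s(x)=\{z:d_s(x,z)\le\eta\}$. Then $C_s(x)\uparrow[x]$ as $s\to\infty$. For integer $s$ choose $G_s\in\mathcal B(\Theta)\otimes\mathcal H_s$ such that $P(G\,\triangle\,G_s)\to0$, and define
$$B_s=G_s\cap\{\pi(C_s(\beta))\le\delta\}.$$
Since $\pi(C_s(\beta))\uparrow W$, and $W>\delta$ on $G$, we have
$$P(B_s)\to0.\tag{3}$$
We shall contradict (3).

*Step 2: after an erasure, a rival often weighs at least as much as the truth.* Fix $s$. For rational $t>s$ put
$$S_t(x,\omega)=\big\{y:\ (x,y)\in D^K_{s,t},\ \ \pi_{s,t}(C_s(y))\ge\pi_{s,t}(C_s(x))>0\big\},$$
$$F_t=\big\{(x,\omega)\in G_s:\ \pi_{s,t}(S_t(x,\omega))>0\big\}.$$
Then $F_t$ belongs to $\mathcal A_t:=\mathcal B(\Theta)\otimes\mathcal G_{s,t}$.

Let $V_s$ be the symmetric event
$$\big\{(x,y)\in D^K,\ \ (x,\omega),(y,\omega)\in G_s,\ \ \pi(C_s(x))>0,\ \ \pi(C_s(y))>0\big\}.$$
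By Step 1, $\liminf_sR(V_s)\ge p$. On $V_s$ the pair $(x,y)$ lies in $D^K_{s,t}$ for some rational $t$. By Lemma 1, both $\pi_{s,t}(C_s(x))$ and $\pi_{s,t}(C_s(y))$ are then positive, outside a null set. One of these numbers is at least the other, so $y\in S_t(x,\omega)$ or $x\in S_t(y,\omega)$. The symmetry of $R$ gives
$$R\{(x,\omega)\in G_s,\ y\in S_t(x,\omega)\text{ for some }t\}\ge\tfrac12R(V_s).$$
Given $(x,\omega)$, the point $y$ has law $\pi$, and $\pi\ll\pi_{s,t}$ for every rational $t>s$. Up to a null set, the event on the left therefore implies $(x,\omega)\in\bigcup_tF_t$. Thus
$$P\Big(\bigcup_tF_t\Big)\ge\tfrac12R(V_s).\tag{4}$$

*Step 3: the erased increments can favor the rival.* We claim that
$$P(B_s\mid\mathcal A_t)\ge\eta\quad\text{on }F_t.\tag{5}$$
Fix $x$ and the increments outside $(s,t]$ so that $F_t$ occurs. By Lemma 1, we must bound the $P^x_{s,t}$-probability that the right side of (1) gives $C_s(x)$ mass at most $\delta$. We do so using an arbitrary $y\in S_t(x,\omega)$. The bound is pointwise, so no measurable choice of $y$ is needed.

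Omit the subscripts on $L$, and put
$$f=\int L^z\,\pi_{s,t}\big(dz\mid C_s(x)\big),\qquad g=\int L^z\,\pi_{s,t}\big(dz\mid C_s(y)\big).$$
By (1) and the definition of $S_t$,
$$\pi(C_s(x))\le\frac{\pi_{s,t}(C_s(x))\,f}{\pi_{s,t}(C_s(y))\,g}\le\frac fg.$$
By the definition of $C_s$, both $f-L^x$ and $g-L^y$ have $L^1(Q)$-norm at most $\eta$. Consequently
$$P^x(f>2L^x)\le\eta,\qquad P^y(g<L^y/2)\le2\eta\le\tfrac14.$$
By (2), the event
$$\{a<L^y/L^x<K,\ \ g\ge L^y/2\}$$
has $P^y$-probability at least $1/4$. Its $P^x$-probability is therefore at least $1/(4K)=2\eta$. Remove from it the event $\{f>2L^x\}$. What remains has $P^x$-probability at least $\eta$, and on it
$$\frac fg\le\frac{4L^x}{L^y}<\frac4a=\delta.$$
This proves (5).

Lemma 3, (4) and (5) now give $P(B_s)\ge\eta R(V_s)/2$. Hence $\liminf_sP(B_s)\ge\eta p/2>0$, contrary to (3). ∎

**Proof of Theorem 2.** By Lemma 1, for each $n$ the events $\{W>0\}$ and $\{\pi_{0,n}([\beta])>0\}$ agree $P$-a.s. The kernel $\pi_{0,n}$ is $\mathcal H_{n,\infty}$-measurable. Hence, for $\lambda$-almost all $x$, the event $\{W(x,\cdot)>0\}$ is $P^x$-independent of every $\mathcal H_n$, and so has probability zero or one. Let $\Theta_1$ be the set of $x$ for which this probability is one.

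For any statistic $T$,
$$P(T\sim\beta,\ W=0)=E\big[\pi([T]);\ \pi([T])=0\big]=0.$$
This proves (b).

By Theorem 1, the set $H(\omega)=\{x:W(x,\omega)>0\}$ is almost surely either empty or a single class of positive mass. Where $\pi(H)>0$, represent the kernel $\pi(\cdot\mid H)$ as the law of a jointly measurable function $T(\omega,U)$, with $U$ uniform on $[0,1]$. By Fubini's theorem, some fixed $u$ satisfies $T(\omega,u)\in H(\omega)$ for almost all such $\omega$. Put $T^*=T(\cdot,u)$ there, and give $T^*$ a constant value elsewhere. On $\{\beta\in\Theta_1\}$ we have $\beta\in H$ almost surely, and hence $T^*\sim\beta$. This proves (a). ∎

**Proof of Theorem 3.** By Lévy's martingale theorem, (A) holds if and only if some statistic $T$ equals $\beta$ almost surely. Such a statistic gives (L) and (G). It gives (D) on the set $\{x:P^x(T=x)=1\}$. It also gives $\pi=\delta_\beta$, so that all the differences in (E) vanish.

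Conversely, assume (D) and restrict $\Theta$ to the set mentioned there. Then $\sim$ is equality. By Theorem 2(a), it suffices to show that $\lambda(\Theta_1)=1$. Under (L) or (G), this follows from Theorem 2(b). For (E), monotone convergence gives
$$J_n-E\ln\Lambda_n=-E\ln\pi(\Delta_n(\beta))\ \uparrow\ -E\ln\pi(\{\beta\}).$$
If the limit is finite, then $W>0$ almost surely, and again $\lambda(\Theta_1)=1$. The last assertion of the theorem follows from the same monotonicity. ∎

## 5. ESTIMATION AT EVERY PARAMETER VALUE

A topological assumption removes both the prior and the exceptional set.

**Theorem 4.** *Let* (I), (C) *and* (U) *hold. Suppose that $\Theta$ is σ-compact, that $x\mapsto P^x$ is weakly continuous, and that the laws are pairwise singular. If there are statistics $T_k$ with*
$$P^x(T_k=x\text{ for some }k)>0\quad\text{for every }x\in\Theta,$$
*then there is a statistic $T$ with $P^x(T=x)=1$ for every $x\in\Theta$.*

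The new ingredient is Theorem 2. The passage from all priors to all parameter values goes back to Mauldin et al. (1983). The minimax step below follows Lev et al. (2015, Theorem 3.2), who credit it to Tsirelson.

*Proof.* Let $A,B\subset\Theta$ be disjoint nonempty compact sets, carrying probability measures $\mu,\nu$. For the prior $(\mu+\nu)/2$, Theorem 2 gives a statistic that equals $\beta$ almost surely. Hence the two mixtures are singular, and
$$\sup_\varphi\Big(\int E^x\varphi\,\mu(dx)-\int E^x\varphi\,\nu(dx)\Big)=1,$$
where $\varphi$ runs over the continuous functions $\Omega\to[0,1]$.

The expression in parentheses is affine and continuous in $\varphi$ and in $(\mu,\nu)$ separately. The pairs $(\mu,\nu)$ form a compact convex set. The minimax theorem (Sion 1958) therefore allows us to exchange the supremum with the minimum over these pairs. We obtain functions $\varphi_n$ with $E^x\varphi_n\ge1-2^{-n}$ on $A$ and $E^x\varphi_n\le2^{-n}$ on $B$. The event $\Omega_{AB}=\{\varphi_n\to1\}$ has $P^x$-probability one for $x\in A$ and zero for $x\in B$.

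By σ-compactness there is a countable family $\mathcal K$ of nonempty compact sets such that any two distinct points lie in disjoint members of $\mathcal K$. Put
$$\Gamma=\{(x,\omega):\ \omega\in\Omega_{AB}\setminus\Omega_{BA}\text{ for all disjoint }A,B\in\mathcal K\text{ with }x\in A\}.$$
This set is Borel. Its sections $\Gamma_x$ are pairwise disjoint, and $P^x(\Gamma_x)=1$. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse (the Lusin–Souslin theorem). Apply this to the projection of $\Gamma$ into $\Omega$. It gives a statistic equal to $x$ on $\Gamma_x$ for every $x$. ∎

## 6. EXAMPLES

In the first three examples, (U) follows from a bound on second moments. The last three show the limits of the results.

**(1) Signals in white noise.** Let
$$\xi_t=\int_0^tA(\beta,u)\,du+w_t,$$
where $w$ is a Wiener process independent of $\beta$, and $A$ is Borel, deterministic and locally square integrable in time. Then
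$$h^{xy}_{s,t}=\tfrac18\int_s^t|A(x,u)-A(y,u)|^2du,\qquad E^x\big(Z^{yx}_{s,t}\big)^2=\exp\big(8h^{xy}_{s,t}\big).$$
Since $h$ is continuous, (U) holds. Thus, for every prior, *the limit posterior of the signal charges at most one coset of $L^2(0,\infty)$.*

The sequence model $X_n=x_n+\varepsilon_n$, with independent standard normal errors, corresponds to drifts that are constant on each interval $(n-1,n]$. The Brownian bridges between integer times are independent of $(\beta,X)$, so the two models have the same limit posterior. Theorem 1 therefore holds for the sequence model. So do Theorems 2–4, whose proofs use (U) only through Theorem 1.

Lev et al. (2015) say that $\mathscr X\subset\mathbb R^{\mathbb N}$ *admits recovery* if one Borel map recovers each of its members with probability one. Theorem 4 gives the following criterion. *A σ-compact $\mathscr X$ admits recovery if and only if $x-y\notin\ell^2$ for all distinct $x,y\in\mathscr X$, and some Borel map recovers each member with positive probability.*

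**(2) Point processes.** Let $\xi$ be the sum of its jumps, and let these form a Poisson process with intensity $\nu^x(dt,dz)$. Assume that the intensity is finite on bounded time intervals and charges no fixed time. Suppose that, for each pair, $Y=d\nu^y/d\nu^x$ exists and is bounded above and away from zero. Then $h^{xy}_{s,t}=\frac12\int_s^t\!\int(1-\sqrt Y)^2d\nu^x$ is continuous, and
$$\ln E^x\big(Z^{yx}_{s,t}\big)^2=\int_s^t\!\!\int(Y-1)^2d\nu^x\le2\big(1+\sup\sqrt Y\big)^2h^{xy}_{s,t}.$$
Hence (U) holds.

**(3) Independent observations in discrete time.** Let $z_n>0$ be the likelihood ratio of the $n$-th observation for the pair $y,x$. Suppose that
$$E^x(z_n-1)^2\le c\,\big(1-E^x\sqrt{z_n}\big)\quad\text{for all }n,$$
where $c$ may depend on the pair. Then $\ln E^x(Z^{yx}_{s,t})^2\le c\,(h^{xy}_{s,t-}+1)$, and (U) holds. The assumption is satisfied if $z_n\le b$ for all $n$, with $c=2(1+\sqrt b)^2$. This covers arbitrary input sequences on any finite memoryless channel with positive transition probabilities.

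**(4) An atom need not carry all the mass.** We use the trail model of Arias-Castro et al. (2008). Index the coordinates of the Gaussian sequence model by the edges of the rooted binary tree. Give prior mass $1/2$ to the zero signal. Spread the rest uniformly over the signals that equal $\gamma>0$ on one infinite ray and zero elsewhere. These laws are pairwise singular.

If $e^{\gamma^2}<2$, the likelihood ratio martingale of the ray mixture against pure noise has second moments at most $\sum_{k\ge0}2^{-k-1}e^{\gamma^2k}<\infty$. The mixture therefore has a density $f$ with respect to pure noise. Hence $\pi(\{0\})=1/(1+f)$, which lies strictly between zero and one with positive probability. By Theorem 1, the remaining mass has no atoms.

**(5) Condition (U) cannot be omitted.** Choose primes $q_n>2^nq_1\cdots q_{n-1}$. Give $\Theta=\prod_n\mathbb F_{q_n}$ the uniform prior, and identify it with a Cantor subset of the line. Choose injections $a_n:\prod_{i<n}\mathbb F_{q_i}\to\mathbb F_{q_n}$. The $n$-th observation is $(U_n,V_n)$, where
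$$V_n=a_n(\beta_1,\dots,\beta_{n-1})\,U_n+\beta_n+e_n\quad\text{in }\mathbb F_{q_n}.\tag{6}$$
Here $U_n$ is uniform. The error $e_n$ is zero with probability $1-1/q_n$ and is otherwise uniform on the nonzero elements. All the $U_n$ and $e_n$ are independent of one another and of $\beta$. Conditions (I) and (C) hold.

Let $x\ne y$. The event $\{V_n=a_n(x_1,\dots,x_{n-1})U_n+x_n\}$ has $P^x$-probability $1-1/q_n$. For large $n$ the slopes belonging to $x$ and $y$ differ, so its $P^y$-probability is $1/q_n$. By the Borel–Cantelli lemma, $P^x\perp P^y$.

Given the sequences $U$ and $e$ and the values $\beta_1,\dots,\beta_{n-1}$, the variable $V_n$ is uniform. It follows that the whole record $(U,V)$ is independent of $e$. For a fixed record, (6) is a bijection between $e$ and $\beta$. Thus $\pi$ is a bijective image of the law of $e$.

That law is carried by the finitely supported sequences and charges each of them. It has finite entropy, since $\sum_n(\ln q_n)/q_n<\infty$. Solving (6) with $e=0$ recovers every $x$ with probability $\prod_n(1-1/q_n)>0$. So (D), (L), (G) and (E) all hold, while $\pi$ has infinitely many atoms and (A) fails. In particular, Theorem 2 does not follow from Kolmogorov's zero-one law alone.

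**(6) Example (1) does not extend to drifts with feedback.** Let $\beta$ be standard normal and
$$d\xi_t=(\beta-\xi_1)^2\,1_{\{t>1\}}\,dt+dw_t.$$
The laws are locally equivalent and have continuous likelihood ratios. They are pairwise singular, because $\xi_t/t\to(x-\xi_1)^2$ under $P^x$, and $\xi_1\ne(x+y)/2$ almost surely. However, the record reveals about $\beta$ only its distance from $\xi_1$. The limit posterior has exactly two atoms, at $\xi_1\pm|\beta-\xi_1|$.

## 7. THE CASE OF GAUSSIAN MULTIPLICATIVE CHAOS

We now consider random measures that respond to the data as posterior odds against pure noise do, but need not arise from a prior.

Let $X=(X_n)$ be independent standard normal variables. In this section $P$ and $E$ refer to this noise. Let $A_n:\Theta\to\mathbb R$ be Borel functions. Let $M(X,dx)$ be a finite random measure, measurable in $X$, such that $EM\ll\lambda$ and, for every finitely supported sequence $v$,
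$$M(X+v,dx)=\exp\Big(\sum_nv_nA_n(x)\Big)M(X,dx)\quad\text{a.s.}\tag{7}$$
Every Gaussian multiplicative chaos in the sense of Shamov (2016, Definition 11) has this form in an orthonormal basis. It is called subcritical if $EM$ is σ-finite. We do not assume this.

**Theorem 5.** *If $\lambda$ has no atoms, then almost surely $M$ has no atoms.*

The symmetry used in Step 2 of Theorem 1 is unavailable here, and a truncation argument replaces it.

*Proof.* Write $X_n=\xi_n-\xi_{n-1}$ for a Wiener process $\xi$. Put $A(x,u)=A_n(x)$ for $n-1<u\le n$, and define pathwise
$$L^x_{s,t}=\exp\Big(\int_s^tA(x,u)\,d\xi_u-\tfrac12\int_s^tA(x,u)^2du\Big).$$
By (7), the measure $M_n(dx)=M(dx)/L^x_{0,n}$ is almost surely unchanged by any fixed shift of $X_1,\dots,X_n$. By Fubini's theorem, it has a version depending only on $X_{n+1},X_{n+2},\dots$. Taking $n\ge t$, we see that
$$M(dx)/L^x_{s,t}=L^x_{0,s}L^x_{t,n}\,M_n(dx)\quad\text{has a }\mathcal G_{s,t}\text{-measurable version.}\tag{8}$$
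The hypotheses are preserved when $M$ is restricted to a Borel set. It therefore suffices to treat two cases.

*Case 1: $\sum_nA_n(x)^2\le\rho$ for all $x$, where $\rho<\infty$.* For a Borel set $B$, the variable $M_n(B)$ is finite, and
$$E\big(M(B)\mid\mathcal H_{n,\infty}\big)=M_n(B),\qquad E\big(M(B)^2\mid\mathcal H_{n,\infty}\big)\le e^\rho M_n(B)^2.\tag{9}$$
By the Paley–Zygmund inequality, the event $\{M(B)\ge M_n(B)/2\}$ has conditional probability at least $e^{-\rho}/4$.

Choose $K$ with $P(M(B)>K)<e^{-\rho}/4$. By tail triviality, $P(M(B)>K\mid\mathcal H_{n,\infty})$ converges almost surely to $P(M(B)>K)$. Hence, almost surely, $M_n(B)\le2K$ for all large $n$. Apply Fatou's lemma to $M(B)^2\,1\{M_n(B)\le2K\}$ and use (9). This gives $EM(B)^2<\infty$. We may now let $n\to\infty$ in (9), which yields
$$EM(B)^2\le e^\rho\,(EM(B))^2.$$

Thus $EM$ is finite, and it has no atoms because $EM\ll\lambda$. Partition $\Theta$ into $k$ sets $B_i$ of equal $EM$-measure. The expected sum of the squared masses of the atoms of $M$ is at most
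$$\sum_iEM(B_i)^2\le e^\rho(EM(\Theta))^2/k.$$
Let $k\to\infty$.

*Case 2: $\sum_nA_n(x)^2=\infty$ for all $x$.* Fix $s$. Choose measurably a rational $\tau(x)>s$ with
$$1\le\int_s^{\tau(x)}A(x,u)^2du\le2.$$
Put $Z(x)=L^x_{s,\tau(x)}$ and $\tilde M(dx)=M(dx)/Z(x)$. By (8), the restriction $\tilde M^t$ of $\tilde M$ to $\{\tau=t\}$ is $\mathcal G_{s,t}$-measurable. For $x$ in this set, $Z(x)$ is a function of the increments on $(s,t]$, which are independent of $\mathcal G_{s,t}$.

Each $Z(x)$ is lognormal with mean one, and its logarithm has variance in $[1,2]$. Hence, for $b>0$, there are constants $c(b)$ and $\epsilon(b)$, independent of $s$ and $x$, such that
$$P(Z(x)>b)\ge c(b)>0,\qquad E[Z(x);Z(x)>b]\le\epsilon(b),\qquad \lim_{b\to\infty}\epsilon(b)=0.$$

We first show that, for all positive $N$, $b$ and $\delta$,
$$P\big(M\{Z>b\}>\delta\big)\le\frac{E\min(1,M(\Theta)/N)}{c(1)}+\frac{N\epsilon(b)}\delta.\tag{10}$$
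Let $\Theta'$ be a Borel set on which $\tau$ takes finitely many values $t_1>\dots>t_k$, and on which $A(x,u)$ is bounded for $u\le\tau(x)$. Then $\tilde M(\Theta')<\infty$. An increasing sequence of such sets exhausts $\Theta$. It therefore suffices to prove (10) with $M$ restricted to $\Theta'$ on the left side.

On $\Theta'$, add the measures $\tilde M^{t_1},\tilde M^{t_2},\dots$ in this order. Stop if the total mass reaches $N$, taking only the required fraction of the last measure. The result is
$$\nu=\sum_j\theta_j\tilde M^{t_j},\qquad 0\le\theta_j\le1,\qquad \nu(\Theta')=\min\big(N,\tilde M(\Theta')\big).$$
Because of the ordering, $\theta_j\tilde M^{t_j}$ is $\mathcal G_{s,t_j}$-measurable. Conditioning each term on its own σ-algebra gives
$$E\,\nu\{Z>1\}\ge c(1)\,N\,P\big(\tilde M(\Theta')>N\big),\qquad E\int_{\{Z>b\}}Z\,d\nu\le N\epsilon(b).$$
Also $\nu\{Z>1\}\le\min(N,M(\Theta))$. So the first term on the right of (10) bounds $P(\tilde M(\Theta')>N)$. Outside this event, $Z\,d\nu=dM$ on $\Theta'$, and Markov's inequality supplies the second term. This proves (10).

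Now fix positive $\delta$, $\varepsilon$ and $K$. Choose $N$, and then $b$, so that the right side of (10) is at most $\varepsilon$. These choices do not depend on $s$. Outside an event of probability at most $\varepsilon$, every atom of $M$ of mass greater than $\delta$ is then an atom of $\tilde M$ of mass greater than $\delta/b$.

Let $G=\{M(\Theta)\le K\}$, and choose $G_s\in\mathcal H_s$ with $P(G\,\triangle\,G_s)\to0$. Put
$$F_t=G_s\cap\{\tilde M^t\text{ has an atom of mass greater than }\delta/b\}\in\mathcal G_{s,t}.$$
If such an atom $x$ has $Z(x)>Kb/\delta$, then $M(\Theta)>K$. Hence
$$P(G_s\setminus G\mid\mathcal G_{s,t})\ge c(Kb/\delta)\quad\text{on }F_t.$$
By Lemma 3,
$$P\big(G\cap\{M\text{ has an atom of mass greater than }\delta\}\big)\le\varepsilon+P(G\setminus G_s)+\frac{P(G_s\setminus G)}{c(Kb/\delta)}.$$
Let $s\to\infty$ and then $\varepsilon\to0$. The left side is zero for every $K$ and $\delta$, which proves the theorem. ∎

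## 8. CONCLUSION

For locally equivalent observations with independent increments that satisfy (U), the limit posterior cannot have atoms at two values whose laws are singular. Yashin's pairwise criterion therefore remains necessary and sufficient whenever the data confine the parameter to a denumerable list. Under pairwise singularity, a bounded defect in his entropy identity already forces the identity to hold.

Example (5) shows that some condition such as (U) is needed in discrete time. We have not determined whether (U) can be dropped for Poisson observations without fixed jump times, or whether Theorem 4 holds without its topological assumptions.
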